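\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\veps}{\varepsilon}
\newcommand{\whn}{\widehat{\theta}_{n}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cvgp}{\overset{p}{\longrightarrow}}
\newcommand{\cvgd}{\overset{d}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of asymptotic normality in nearly unstable processes}
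\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Badreau and Pro\"ia on the asymptotic normality of the OLS estimator in nearly unstable autoregressions of order $p$. Every linear combination of the regressors is a scalar moving average. By the Cayley--Hamilton theorem, its mean lag is at most a constant times $(1-\rho_n)^{-1}$, where $\rho_n$ is the spectral radius of the companion matrix. One variance computation then yields both conditions of the martingale central limit theorem. The argument is the same for real and complex spectra and for one or two unit roots, and it needs only a finite variance. It also gives a Gaussian limit for repeated or non-real roots approaching the unit circle, provided that $n(1-\rho_n) \to +\infty$.
\end{abstract}

\maketitle

\section{Introduction and motivation}

The limit distribution of the least squares (OLS) estimator in an autoregression changes abruptly at the unit circle. It is Gaussian in a stable model and involves functionals of Brownian motion in an unstable one, see \citet{CW88}. The transition is studied by letting the coefficients depend on the sample size $n$. At order one, the limit is still non-Gaussian for $\theta_n = 1-c/n$, as shown by \citet{CW87}. For $\theta_n = 1-c/v_n$ with $c>0$ and $1 \ll v_n \ll n$, \citet{GP06} and \citet{PM07} prove that
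\begin{equation*}
\sqrt{n v_n}\, \big(\whn - \theta_n\big) \cvgd \cN(0, 2c),
\end{equation*}
and the former need only second moments.

\smallskip

We fix an order $p \geq 1$ and work with the triangular array
\begin{equation*}
X_{n,k} = \sum_{i=1}^p \theta_{n,i}\, X_{n,k-i} + \veps_k, \qquad 1 \leq k \leq n,
\end{equation*}
where the $\veps_k$ are i.i.d.\ with mean zero and variance $0 < \sigma^2 < +\infty$. Setting $\Phi_{n,k} = (X_{n,k}, \ldots, X_{n,k-p+1})^T$ and $e = (1,0,\ldots,0)^T$, this reads
\begin{equation}
\label{Model}
\Phi_{n,k} = A_n \Phi_{n,k-1} + e\, \veps_k \qquad \text{with} \qquad
A_n = \begin{pmatrix} \theta_{n,1} \ \cdots \ \theta_{n,p-1} & \theta_{n,p} \\ I_{p-1} & 0 \end{pmatrix}.
\end{equation}
Throughout, $\Phi_{n,0}$ is independent of the noise and the spectral radius $\rho_n$ of $A_n$ is less than $1$. The vector $\theta_n = (\theta_{n,1}, \ldots, \theta_{n,p})^T$ is estimated by
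\begin{equation*}
\whn = S_n^{-1} \sum_{k=1}^n \Phi_{n,k-1} X_{n,k}, \qquad S_n = \sum_{k=1}^n \Phi_{n,k-1} \Phi_{n,k-1}^T,
\end{equation*}
with any convention when $S_n$ is singular.

\citet[Thm.~2.4]{BP23} proved that $\whn$ is asymptotically normal when $A_n$ converges to a matrix with distinct eigenvalues and a unit root at $\pm 1$, under a moment of order $2+\nu$. They solve a Sylvester equation for $S_n$ by Kronecker products, estimate its remainder terms, and show that the limit is invertible by evaluating a Cauchy-type determinant. This takes nine lemmas and an explicit inverse of the eigenvector matrix from \citet{P20}. Complex eigenvalues then call for a second martingale argument. A related Gaussian limit is given by \citet[Thm.~3.2]{HD23} for vector autoregressions with $\rho_n \leq 1 - (\log n)/n$. It assumes more than two moments, a well-conditioned Jordan-type decomposition and a nonsingular noise covariance, which rules out \eqref{Model} for $p \geq 2$.

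\smallskip

Our proof treats one direction at a time. For $x \in \dR^p$, the sequence $(x^T \Phi_{n,k})_k$ is, up to its initial value, a moving average with some weights $\psi_j$. Normalize $x$ so that $\sum_j \psi_j^2 = 1$. Two facts then suffice.
\begin{itemize}
\item The mean lag $\sum_j (j+1)\, \psi_j^2$ is at most $p\, 4^p/(1-\rho_n^2)$, whatever the direction and the roots (Proposition \ref{Prop_Mem}).
\item A moving average whose mean lag is $o(n)$ obeys the law of large numbers and the central limit theorem needed for least squares (Lemma \ref{Lem_Scalar}).
\end{itemize}
No matrix equation has to be solved, and slow and fast directions need not be separated. Eigenvectors appear only at the end, because the statement of Badreau and Pro\"ia is written in terms of them.

Several ingredients have precedents. \citet{JP20} normalize the regressors by their Gramian and write the empirical covariance as a quadratic form in the noise by means of a Toeplitz matrix, in order to get concentration bounds for sub-Gaussian systems; see also \citet{ZT26}. Bounding the powers of a contraction through its characteristic polynomial is classical, see \citet{Pt68} and \citet{Y78}. The reduction of asymptotic normality to a convergent design with negligible rows is standard, see \citet{LW82}, and the grid argument by which we get negligibility is the usual one from P\'olya's theorem on monotone functions. Our contribution is the observation that the mean lag controls the whole problem and has an immediate uniform bound. Section \ref{Sec_Results} states the results, Section \ref{Sec_Tools} proves them, and Section \ref{Sec_Appli} gives some consequences.

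\section{Main results}
\label{Sec_Results}

The first three hypotheses below are those of \citet{BP23}. The fourth is implicit in their work, see Remark \ref{Rem_Init}. They are needed only in Theorem \ref{Thm_Norm}.

\begin{enumerate}[label=(H$_\arabic*$)]
\item \label{H1} \textit{Limit matrix}. We have $A_n \to A$, and the eigenvalues $\lambda_1, \ldots, \lambda_p$ of $A$ are distinct and non-zero.
\item \label{H2} \textit{Unit roots}. We have $|\lambda_i| < 1$ for $i > q$, where either $q=1$ and $\lambda_1 = \pm 1$, or $q=2$ and $(\lambda_1, \lambda_2) = (1,-1)$.
\item \label{H3} \textit{Rate}. We have $\rho_n = 1 - c/v_n$ with $c > 0$, $v_n \to +\infty$ and $v_n = o(n)$.
\item \label{H4} \textit{Initial value}. We have $\Vert \Phi_{n,0} \Vert^2 = o_p(n)$.
\end{enumerate}

Under \ref{H1}, label the eigenvalues of $A_n$ so that $\lambda_{n,i} \to \lambda_i$. For large $n$ they are distinct and non-zero. Moreover $\lambda_{n,i}$ is eventually real if $\lambda_i$ is, since otherwise its conjugate would be a second eigenvalue near $\lambda_i$. The columns of the Vandermonde matrix $P_n = (\lambda_{n,j}^{1-i})_{1 \leq i,j \leq p}$ are eigenvectors of $A_n$, so that
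\begin{equation*}
A_n = P_n D_n P_n^{-1} \qquad \text{with} \qquad D_n = \diag(\lambda_{n,1}, \ldots, \lambda_{n,p}),
\end{equation*}
and $P_n$ tends to an invertible Vandermonde matrix $P$. Write $P^{-1} e = (\pi_{11}, \ldots, \pi_{p1})^T$. The matrix of rates and the block diagonal precision matrix are
\begin{gather*}
V_n = \diag\big(1-|\lambda_{n,1}|, \ldots, 1-|\lambda_{n,q}|, 1, \ldots, 1\big), \\
H_0 = \diag\left( \frac{\pi_{11}^2}{2}, \ldots, \frac{\pi_{q1}^2}{2}, \left( \frac{\pi_{i1} \pi_{j1}}{1 - \lambda_i \lambda_j} \right)_{q < i,j \leq p} \right).
\end{gather*}

\subsection{Causal representation and memory}

Iterating \eqref{Model} gives
\begin{equation}
\label{Causal}
\Phi_{n,k-1} = A_n^{k-1} \Phi_{n,0} + \sum_{i=1}^{k-1} A_n^{k-1-i} e\, \veps_i.
\end{equation}
The stationary covariance for a noise of unit variance is
\begin{equation*}
G_n = \sum_{j \geq 0} A_n^j\, e\, e^T (A_n^T)^j,
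\end{equation*}
a positive definite matrix by Lemma \ref{Lem_Basis}. The next bound says that no linear combination of the regressors has a memory longer than a multiple of $(1-\rho_n)^{-1}$.

\begin{prop}
\label{Prop_Mem}
For $x \in \dR^p$, let $\psi_j = x^T A_n^j e$ and $r_h = \sum_{j \geq h} \psi_j^2$, so that $r_0 = x^T G_n x$. Then
\begin{equation*}
\sum_{j \geq 0} (j+1)\, \psi_j^2 = \sum_{h \geq 0} r_h \leq \frac{p\, 4^p}{1-\rho_n^2}\, r_0.
\end{equation*}
\end{prop}
\begin{proof}
Given in Section \ref{Sec_Alg}.
\end{proof}

\subsection{OLS estimation}

When the error is normalized by $G_n^{1/2}$, the spectral radius is the only feature of the spectrum that matters.

\begin{thm}
\label{Thm_Gen}
Suppose that $n(1-\rho_n) \to +\infty$ and that
\begin{equation}
\label{Init}
\sum_{k=0}^{n-1} \big\Vert G_n^{-1/2} A_n^k\, \Phi_{n,0} \big\Vert^2 = o_p(n).
\end{equation}
Then $S_n$ is invertible with probability tending to $1$, and
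\begin{equation*}
\sqrt{n}\, G_n^{1/2} \big(\whn - \theta_n\big) \cvgd \cN_p(0, I_p).
\end{equation*}
In particular, $\Vert \whn - \theta_n \Vert = O_p(n^{-1/2})$.
\end{thm}
\begin{proof}
Given in Section \ref{Sec_Gen}.
\end{proof}

A change of basis turns this into the theorem of Badreau and Pro\"ia. The following statement contains their Theorems 2.3 and 2.4 ($q=1$) and their Remark 3.4 ($q=2$), without the moment of order $2+\nu$.

\begin{thm}
\label{Thm_Norm}
Under \ref{H1}--\ref{H4}, the hypotheses of Theorem \ref{Thm_Gen} hold. Moreover, let $Z_n = \sqrt{n}\, V_n^{-1/2} P_n^T (\whn - \theta_n)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If the spectrum of $A$ is real, then $H_0$ is positive definite and
\begin{equation*}
Z_n \cvgd \cN_p(0, H_0^{-1}).
\end{equation*}
\item For any spectrum, $\pi_{11}, \ldots, \pi_{q1}$ are real and non-zero, and the first $q$ coordinates of $Z_n$ converge jointly in distribution to independent $\cN(0, 2/\pi_{i1}^2)$ variables. For $q=1$ this means that, with $L_n = (1, (\lambda_1 \rho_n)^{-1}, \ldots, (\lambda_1 \rho_n)^{1-p})^T$,
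\begin{equation*}
\sqrt{n v_n}\, \big\langle L_n, \whn - \theta_n \big\rangle \cvgd \cN\Big(0, \frac{2c}{\pi_{11}^2}\Big).
\end{equation*}
\end{enumerate}
\end{thm}
\begin{proof}
Given in Section \ref{Sec_Norm}.
\end{proof}

\begin{rem}
\label{Rem_Init}
\citet{BP23} ask that $\Phi_{n,0}$ be square integrable and use this uniformly in $n$: the first display in the proof of their Lemma 3.8 is exactly \ref{H4}. Some such uniformity is necessary. Indeed, for $p=1$, fixed $n$ and $X_{n,0} = x$, the error $\whn - \theta_n$ is an affine function of $x$ divided by a quadratic one, so it tends to $0$ as $x \to +\infty$. Deterministic initial values growing fast enough would therefore make the limit degenerate.
\end{rem}

\section{Technical tools}
\label{Sec_Tools}

We write $\Vert \cdot \Vert$ for the Euclidean norm and its operator norm, and $M^*$ for the conjugate transpose of $M$. Apart from textbook facts, we rely only on the martingale central limit theorem, which \citet{BP23} also use, in the following form \citep[Ch.~VIII, Thm.~1]{Po84}. Let $(\xi_{n,k}, \cF_{n,k})_{1 \leq k \leq n}$ be a square integrable martingale difference array such that, for every $\eta > 0$,
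\begin{equation}
\label{MCLT}
\sum_{k=1}^n \dE\big[\xi_{n,k}^2 \mid \cF_{n,k-1}\big] \cvgp 1 \qquad \text{and} \qquad \sum_{k=1}^n \dE\big[\xi_{n,k}^2 \ind_{\{|\xi_{n,k}| > \eta\}} \mid \cF_{n,k-1}\big] \cvgp 0.
\end{equation}
Then $\sum_{k=1}^n \xi_{n,k} \cvgd \cN(0,1)$.

\subsection{Linear algebra}
\label{Sec_Alg}

\begin{lem}
\label{Lem_Basis}
For any $p \times p$ companion matrix $B$, the vectors $e, Be, \ldots, B^{p-1} e$ form a basis. The matrix $G_n$ is positive definite and $\sup_n \Vert G_n^{-1} \Vert < +\infty$.
\end{lem}
\begin{proof}
The matrix with these columns is upper triangular with unit diagonal. Call it $C_n$ when $B = A_n$. Since $|\theta_{n,i}| \leq \binom{p}{i}$ and $\det C_n = 1$, both $C_n$ and $C_n^{-1}$ are bounded in $n$. Finally, $G_n - C_n C_n^T$ is positive semi-definite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_Mem}]
For $m \geq 1$, let $z^p + \alpha_1 z^{p-1} + \cdots + \alpha_p$ be the characteristic polynomial of $A_n^m$. Its roots have modulus at most $\rho_n^m < 1$, so $|\alpha_i| \leq \binom{p}{i} \rho_n^m$. By the Cayley--Hamilton theorem,
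\begin{equation*}
\psi_{j+pm} = - \sum_{i=1}^p \alpha_i\, \psi_{j+(p-i)m} \qquad \text{for all } j \geq 0.
\end{equation*}
Take $\ell^2$ norms in $j$. Each shifted sequence on the right has norm at most $\sqrt{r_0}$, hence $r_{pm} \leq 4^p \rho_n^{2m} r_0$, which is also true for $m=0$. As $(r_h)$ is non-increasing, $\sum_h r_h \leq p \sum_m r_{pm}$, and the bound follows.
\end{proof}

\subsection{A scalar limit theorem}

In the next lemma, everything except the noise may depend on $n$.

\begin{lem}
\label{Lem_Scalar}
Let $\sigma = 1$. Let $(\psi_j)_{j \geq 0}$ be real numbers whose tails $r_h = \sum_{j \geq h} \psi_j^2$ satisfy $r_0 = 1$ and $\tau_n := \sum_{h \geq 0} r_h = o(n)$. Let $(w_1, \ldots, w_n)$ be independent of the noise, with $\sum_k w_k^2 = o_p(n)$. Then $u_k = w_k + \sum_{i=1}^{k-1} \psi_{k-1-i}\, \veps_i$ satisfies
\begin{equation*}
\frac{1}{n} \sum_{k=1}^n u_k^2 \cvgp 1 \qquad \text{and} \qquad \frac{1}{\sqrt{n}} \sum_{k=1}^n u_k\, \veps_k \cvgd \cN(0,1).
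\end{equation*}
\end{lem}
\begin{proof}
Fix $0 < t \leq 1$ and let $m = \lfloor nt \rfloor$ and $Y = (\veps_1, \ldots, \veps_m)^T$. Then $(u_k - w_k)_{k \leq m} = \Psi Y$, where $\Psi$ is the $m \times m$ matrix with entries $\Psi_{ki} = \psi_{k-1-i}$ for $i < k$ and $0$ otherwise. The matrix $W = \Psi^T \Psi$ has diagonal entries $W_{ii} = 1 - r_{m-i}$, so
\begin{equation*}
\Vert \Psi Y \Vert^2 - \Vert Y \Vert^2 = - \sum_{i=1}^m r_{m-i}\, \veps_i^2 + 2 \sum_{i<j} W_{ij}\, \veps_i \veps_j.
\end{equation*}
By the Cauchy--Schwarz inequality, the $(k,\ell)$ entry of $\Psi \Psi^T$ has square at most $r_{|k-\ell|}$. Therefore
\begin{equation*}
\sum_{i,j} W_{ij}^2 = \tr\big((\Psi^T \Psi)^2\big) = \tr\big((\Psi \Psi^T)^2\big) \leq \sum_{k,\ell \leq m} r_{|k-\ell|} \leq 2 n \tau_n.
\end{equation*}
Since the products $\veps_i \veps_j$ with $i<j$ are orthonormal in $L^2$, we get
\begin{equation*}
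\dE\, \big| \Vert \Psi Y \Vert^2 - \Vert Y \Vert^2 \big| \leq \tau_n + 2 \sqrt{n \tau_n} = o(n).
\end{equation*}
Now $\Vert Y \Vert^2/n \to t$ by the law of large numbers, and adding $(w_k)_{k \leq m}$ to $\Psi Y$ changes its norm by $o_p(\sqrt{n})$. Thus
\begin{equation}
\label{LLN}
Q_n(t) := \frac{1}{n} \sum_{1 \leq k \leq nt} u_k^2 \cvgp t \qquad \text{for every } t \in [0,1].
\end{equation}

Take $\xi_{n,k} = u_k \veps_k/\sqrt{n}$ and let $\cF_{n,k}$ be generated by $w_1, \ldots, w_n, \veps_1, \ldots, \veps_k$. The case $t=1$ of \eqref{LLN} is both the first assertion of the lemma and the first condition in \eqref{MCLT}. For the second condition, let $\mu_n = \max_{k \leq n} |u_k|/\sqrt{n}$. For each integer $d \geq 1$,
\begin{equation*}
\mu_n^2 \leq \max_{1 \leq i \leq d} \Big( Q_n\Big(\frac{i}{d}\Big) - Q_n\Big(\frac{i-1}{d}\Big) \Big) \cvgp \frac{1}{d},
\end{equation*}
so $\mu_n \cvgp 0$. The function $g(s) = \dE[\veps_1^2 \ind_{\{|\veps_1| > s\}}]$ decreases to $g(+\infty) = 0$. Since $u_k$ is $\cF_{n,k-1}$-measurable and $\veps_k$ is independent of $\cF_{n,k-1}$, the second sum in \eqref{MCLT} is at most $Q_n(1)\, g(\eta/\mu_n)$, which tends to $0$ in probability.
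\end{proof}

\subsection{Proof of Theorem \ref{Thm_Gen}}
\label{Sec_Gen}

Dividing the process by $\sigma$, we may take $\sigma = 1$. Let
\begin{equation*}
R_n = \frac{1}{n}\, G_n^{-1/2} S_n\, G_n^{-1/2} \qquad \text{and} \qquad M_n = \frac{1}{\sqrt{n}}\, G_n^{-1/2} \sum_{k=1}^n \Phi_{n,k-1}\, \veps_k.
\end{equation*}
Fix a unit vector $a \in \dR^p$ and put $x = G_n^{-1/2} a$. By \eqref{Causal}, $u_k = x^T \Phi_{n,k-1}$ has the form considered in Lemma \ref{Lem_Scalar}, with $\psi_j = x^T A_n^j e$ and $w_k = x^T A_n^{k-1} \Phi_{n,0}$. Here $r_0 = 1$, Proposition \ref{Prop_Mem} gives $\tau_n = o(n)$, and \eqref{Init} gives $\sum_k w_k^2 = o_p(n)$. Hence $a^T R_n a \cvgp 1$ and $a^T M_n \cvgd \cN(0,1)$.

By polarization $R_n \cvgp I_p$, and by the Cram\'er--Wold device $M_n \cvgd \cN_p(0, I_p)$. So, with probability tending to $1$, the matrix $S_n$ is invertible and
\begin{equation}
\label{Error}
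\sqrt{n}\, G_n^{1/2} \big(\whn - \theta_n\big) = R_n^{-1} M_n.
\end{equation}
Slutsky's lemma gives the Gaussian limit, and the last assertion follows from Lemma \ref{Lem_Basis}. \qed

\begin{rem}
If $S_n$ is regularized into $S_n + \epsilon I_p$ for a fixed $\epsilon > 0$, then $R_n$ and $M_n$ in \eqref{Error} are shifted by $\epsilon\, G_n^{-1}/n$ and $-\epsilon\, G_n^{-1/2} \theta_n/\sqrt{n}$. Both tend to $0$, so the limit is unchanged.
\end{rem}

\subsection{Proof of Theorem \ref{Thm_Norm}}
\label{Sec_Norm}

We express $G_n$ in the basis of eigenvectors. For large $n$, let $b_n = P_n^{-1} e$ and
\begin{equation*}
K_n = V_n^{1/2} P_n^{-1} G_n (P_n^{-1})^* V_n^{1/2}, \qquad N_n = V_n^{-1/2} P_n^*\, G_n^{-1/2},
\end{equation*}
so that $N_n N_n^* = K_n^{-1}$. As $P_n^{-1} A_n^k e = D_n^k b_n$, summing a geometric series gives
\begin{equation*}
(K_n)_{ij} = \frac{\sqrt{(V_n)_{ii} (V_n)_{jj}}}{1 - \lambda_{n,i} \bar{\lambda}_{n,j}}\; b_{n,i}\, \bar{b}_{n,j}.
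\end{equation*}
For $i = j \leq q$, the fraction equals $1/(1+|\lambda_{n,i}|)$. In all other cases its denominator has a non-zero limit, while its numerator tends to $0$ unless $i,j > q$. Hence
\begin{equation*}
K_n \longrightarrow K = \diag\Big( \frac{|\pi_{11}|^2}{2}, \ldots, \frac{|\pi_{q1}|^2}{2}, \Lambda \Big), \qquad \Lambda = \Big( \frac{\pi_{i1} \bar{\pi}_{j1}}{1 - \lambda_i \bar{\lambda}_j} \Big)_{i,j > q} = \sum_{k \geq 0} y_k\, y_k^*,
\end{equation*}
where $y_k = (\pi_{i1} \lambda_i^k)_{i > q}$. By Lemma \ref{Lem_Basis}, the vectors $P^{-1} A^k e = (\pi_{i1} \lambda_i^k)_{i \leq p}$ span $\dC^p$. So no $\pi_{i1}$ vanishes and the $y_k$ span $\dC^{p-q}$. It follows that $K$ is positive definite, that $N_n N_n^* \to K^{-1}$, and that $(N_n)$ is bounded.

Since $G_n^{-1/2} A_n^k = N_n^* V_n^{1/2} D_n^k P_n^{-1}$, the sum in \eqref{Init} is at most
\begin{equation*}
\Vert N_n \Vert^2\, \Vert P_n^{-1} \Phi_{n,0} \Vert^2\, \max_{i \leq p} \frac{(V_n)_{ii}}{1 - |\lambda_{n,i}|^2} = O(1)\, \Vert \Phi_{n,0} \Vert^2 = o_p(n).
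\end{equation*}
Also $n(1-\rho_n) = cn/v_n \to +\infty$. Thus Theorem \ref{Thm_Gen} applies, and $\zeta_n = \sqrt{n}\, G_n^{1/2} (\whn - \theta_n)$ converges in distribution to $\cN_p(0, I_p)$. Consequently, for real deterministic matrices $J_n$,
\begin{equation}
\label{Transfer}
J_n J_n^T \longrightarrow \Sigma \qquad \text{implies} \qquad J_n \zeta_n \cvgd \cN(0, \Sigma),
\end{equation}
because $(J_n)$ is bounded and each of its limit points $J$ satisfies $J J^T = \Sigma$.

Suppose that $\lambda_i$ is real. For large $n$, the $i$-th column of $P_n$ is real, so the $i$-th row of $N_n$ is real and $(Z_n)_i = (N_n \zeta_n)_i$. The number $\pi_{i1}$ is real too: it is the $i$-th coordinate of $e$ in the basis of columns of $P$, and conjugation permutes these columns and fixes the $i$-th one. If the whole spectrum is real, then $K = H_0$, and \eqref{Transfer} with $J_n = N_n$ proves (i). In general, take for $J_n$ the first $q$ rows of $N_n$. Since $K$ is block diagonal, $\Sigma = \diag(2/\pi_{11}^2, \ldots, 2/\pi_{q1}^2)$. When $q = 1$ and $n$ is large, $\lambda_{n,1} = \lambda_1 \rho_n$, so $(Z_n)_1 = \sqrt{n v_n/c}\, \langle L_n, \whn - \theta_n \rangle$. This proves (ii). \qed

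\section{Applications and conclusion}
\label{Sec_Appli}

Theorem \ref{Thm_Gen} is easy to use outside \ref{H1}--\ref{H3}. Assume only that $n(1-\rho_n) \to +\infty$. In the notation of Proposition \ref{Prop_Mem} we have $r_k = \Vert G_n^{1/2} (A_n^T)^k x \Vert^2$, so
\begin{equation*}
(x^T A_n^k\, \Phi_{n,0})^2 \leq r_k\, \Vert G_n^{-1/2} \Phi_{n,0} \Vert^2.
\end{equation*}
Summing over $k$ and over the columns $x$ of $G_n^{-1/2}$ shows that \eqref{Init} holds whenever $G_n^{-1/2} \Phi_{n,0} = O_p(1)$. This covers the stationary initial distribution and, by Lemma \ref{Lem_Basis}, every tight sequence of initial values. In these cases \eqref{Error} gives
\begin{equation*}
\sigma^{-2}\, \big(\whn - \theta_n\big)^T S_n\, \big(\whn - \theta_n\big) \cvgd \chi^2_p,
\end{equation*}
so the classical confidence ellipsoid keeps its asymptotic level for any configuration of the roots.

Explicit rates can be read from $G_n^{-1}$. For example, let $p=2$ with a double eigenvalue $\rho_n = 1 - c/v_n$ as in \ref{H3}, a case excluded by \ref{H1}. Then $\theta_n = (2\rho_n, -\rho_n^2)^T$, and the Yule--Walker equations give
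\begin{equation*}
G_n^{-1} = (1-\rho_n^2) \begin{pmatrix} 1+\rho_n^2 & -2\rho_n \\ -2\rho_n & 1+\rho_n^2 \end{pmatrix}.
\end{equation*}
The entries add up to $2(1+\rho_n)(1-\rho_n)^3$. For tight or stationary initial values, \eqref{Transfer} therefore yields
\begin{equation*}
\sqrt{n v_n^3}\, \big\langle (1,1)^T, \whn - \theta_n \big\rangle \cvgd \cN(0, 4c^3).
\end{equation*}

In all these models the Gaussian limit has the same cause: in every direction, the memory of the regressors is short compared with the sample. The position of the roots affects only the normalization $G_n$. The condition $n(1-\rho_n) \to +\infty$ cannot be dropped, as the case $p=1$, $\theta_n = 1 - c/n$ of \citet{CW87} shows.

\begin{thebibliography}{99}

\bibitem[Badreau and Pro\"ia(2023)]{BP23}
M.~Badreau and F.~Pro\"ia. Consistency and asymptotic normality in a class of nearly unstable processes. \emph{Stat. Inference Stoch. Process.}, 26, 2023. Statements are numbered as in arXiv:2211.03385.

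\bibitem[Chan and Wei(1987)]{CW87}
N.~H. Chan and C.~Z. Wei. Asymptotic inference for nearly nonstationary AR(1) processes. \emph{Ann. Statist.}, 15:1050--1063, 1987.

\bibitem[Chan and Wei(1988)]{CW88}
N.~H. Chan and C.~Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.}, 16:367--401, 1988.

\bibitem[Giraitis and Phillips(2006)]{GP06}
L.~Giraitis and P.~C.~B. Phillips. Uniform limit theory for stationary autoregression. \emph{J. Time Ser. Anal.}, 27:51--60, 2006.

\bibitem[Holberg and Ditlevsen(2023)]{HD23}
C.~Holberg and S.~Ditlevsen. Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632, 2023.

\bibitem[Jedra and Proutiere(2020)]{JP20}
Y.~Jedra and A.~Proutiere. Finite-time identification of stable linear systems: optimality of the least-squares estimator. arXiv:2003.07937, 2020.

\bibitem[Lai and Wei(1982)]{LW82}
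T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10:154--166, 1982.

\bibitem[Phillips and Magdalinos(2007)]{PM07}
P.~C.~B. Phillips and T.~Magdalinos. Limit theory for moderate deviations from a unit root. \emph{J. Econometrics}, 136:115--130, 2007.

\bibitem[Pollard(1984)]{Po84}
D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, New York, 1984.

\bibitem[Pro\"ia(2020)]{P20}
F.~Pro\"ia. Moderate deviations in a class of stable but nearly unstable processes. \emph{J. Statist. Plann. Inference}, 208, 2020. arXiv:1905.02618.

\bibitem[Pt\'ak(1968)]{Pt68}
V.~Pt\'ak. Spectral radius, norms of iterates, and the critical exponent. \emph{Linear Algebra Appl.}, 1:245--260, 1968.

\bibitem[Young(1978)]{Y78}
N.~J. Young. Norms of matrix powers. \emph{Comment. Math. Univ. Carolin.}, 19:415--430, 1978.

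\bibitem[Zhou and Tu(2026)]{ZT26}
Y.~Zhou and S.~Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

\end{thebibliography}

\end{document}
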